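\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Bounding Quantum Random Access Codes for Boolean Functions\\ without Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $f$-quantum random access code stores $n$ bits in $m$ qubits so that a Boolean function $f$ of any $k$ of them can be guessed with some bias. For $k=o(n)$, Doriguello and Montanaro bounded this bias in terms of the Fourier coefficients of $f$, using the hypercontractive inequality for matrix-valued functions. We give a short, self-contained proof of their bound, with the same threshold $2\ln 2$ for its parameter $\eta$, from Jensen's inequality and a count of pairings. The leading constant depends only on $\eta$ when $\deg(f)\le 2m$, a range that contains the one covered by the original argument, and on $\eta$ and $k$ in general. An example shows that, with no restriction on the degree, it cannot depend on $\eta$ alone. The same proof gives the same bound for $m$-bit messages assisted by unlimited entanglement, a case that Doriguello and Montanaro left open.
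\end{abstract}

\section{Introduction}

A few qubits cannot hold a long classical string, but they can hold a little information about each of its bits. \emph{Quantum random access codes} (QRACs)~\cite{wiesner,antv} make this precise: Alice encodes $n$ bits into $m$ qubits, and Bob, who is later told which bit is wanted, measures the encoding and makes a guess. The quality of the code is its \emph{bias} $\varepsilon$, meaning that the guess is right with probability at least $(1+\varepsilon)/2$. Doriguello and Montanaro~\cite{dm} introduced $f$-QRACs, in which Bob is given $k$ positions and has to guess the value of $f:\{-1,1\}^k\to\{-1,1\}$ on the bits found there. They built protocols by applying known codes to blocks of the input, and they proved a general upper bound on the bias.

This paper is about the upper bound, which is independent of the protocols. Its original proof rests on a sharp inequality from the geometry of Schatten spaces. We show that it is enough to expand one even power of Bob's averaged observable and count the terms that survive.

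\subsection{Related Work}

The case of a single bit was settled, up to lower-order terms, by Ambainis \emph{et al.}~\cite{antv} and Nayak~\cite{nayak}. The Parity function $\operatorname{XOR}_k$ was treated by Ben-Aroya, Regev and de Wolf~\cite[Theorem~7]{brw}. For a given Boolean function $f$, Doriguello and Montanaro~\cite[Theorem~13]{dm} state that, if $k=o(n)$ and $\eta>2\ln2$, then there is a constant $C$ (written $C_\eta$ there) such that $f$-QRACs with shared randomness (SR) obey
\begin{equation}\label{eq:dm}
  \varepsilon\le C\sum_{\ell=0}^k L_{1,\ell}(f)\left(\frac{\eta m}{n}\right)^{\ell/2},
  \qquad\text{where}\quad L_{1,\ell}(f)=\sum_{|T|=\ell}|\widehat f(T)|.
\end{equation}
Both~\cite{brw} and~\cite{dm} derive their bounds from the next result, which we quote only for comparison.

\begin{thm}[{\cite[Lemma~6]{brw}}]\label{thm:brw}
Let $\rho$ map $\{-1,1\}^n$ to $m$-qubit density matrices, and let $\widehat\rho$ be its entrywise Fourier transform. Then $\sum_{U\subseteq\{1,\dots,n\}}\delta^{|U|}\|\widehat\rho(U)\|_{\operatorname{tr}}^2\le 2^{2\delta m}$ for all $\delta\in[0,1]$.
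\end{thm}

Theorem~\ref{thm:brw} comes from matrix hypercontractivity, which is proved by tensorizing the sharp uniform convexity inequality of Ball, Carlen and Lieb~\cite{bcl}. This is still the standard tool for problems of this kind (see e.g.~\cite{bdkv}), and we know of no earlier proof of Eq.~\eqref{eq:dm} that avoids it. At Fourier level $\ell$ the theorem is applied with $\delta=\ell/(2m\ln2)$. As $\delta$ may not exceed $1$, that argument gives a constant depending only on $\eta$ under the tacit condition $\deg(f)\le(2\ln2)m\approx1.39m$.

The general method that we use instead is not new. Bounding a code through the norm of a signed sum of Bob's observables appears in Hopkins, Raghavendra and Shetty~\cite{hrs}. Farkas, Miklin and Tavakoli~\cite{fmt} control such a norm by a second moment. For other one-way communication problems, Gao \emph{et al.}~\cite{glyz} control it by matrix concentration, and Anselm \emph{et al.}~\cite{akln}, whose method is the closest to ours, by high trace moments. Expanding an even moment into pairings is the classical proof of Khintchine's inequality, and its use for matrices goes back to Tomczak-Jaegermann~\cite{tj}. Dominating all of Bob's states by one operator is the usual way to express a bound on min-entropy~\cite{krs}. Finally, a bound on guessing parities with entanglement, of the same form as the second-moment case of ours, appears in~\cite[Lemma~5]{reuse}. Our contribution is to show that these elementary steps, with a suitable count of the pairings, already reach the threshold $2\ln2$, even when the degree is proportional to $m$.

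\subsection{Our Results}

Let $n,m,k$ be positive integers and $[n]=\{1,\dots,n\}$. We write $\mathcal S_n^k$ for the set of $k$-tuples of distinct elements of $[n]$, and $x_S=(x_{S_1},\dots,x_{S_k})$. We consider two of the models from~\cite{dm}.

\begin{defn}
Alice holds $x\in\{-1,1\}^n$, Bob holds $S\in\mathcal S_n^k$, and they share randomness. After one message from Alice, Bob must output $f(x_S)$ with probability at least $(1+\varepsilon)/2$, for every $x$ and $S$. Such a protocol is an $n\overset{\varepsilon}{\mapsto}m$ $f$-QRAC with SR if the message has $m$ qubits and no entanglement is shared. It is an $n\overset{\varepsilon}{\mapsto}m$ entanglement-assisted code, or $f$-EARAC, if the message has $m$ classical bits and the parties share an arbitrary entangled state that is independent of their inputs.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\eta>2\ln2$ and $c=1-\sqrt{(2\ln2)/\eta}$. Let $f:\{-1,1\}^k\to\{-1,1\}$ with $k\le cn$. Every $n\overset{\varepsilon}{\mapsto}m$ $f$-QRAC with SR, and every $n\overset{\varepsilon}{\mapsto}m$ $f$-EARAC, satisfies
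\begin{equation}\label{eq:main}
  \varepsilon\le\frac1{\sqrt c}\sum_{\ell=0}^k L_{1,\ell}(f)\left(\frac{\eta\, m_\ell}{n}\right)^{\ell/2},
  \qquad\text{where}\quad m_\ell=\max\{m,\ell/2\}.
\end{equation}
In particular, Eq.~\eqref{eq:dm} holds
\begin{enumerate}[(a)]
  \item with $C=c^{-1/2}$, which depends only on $\eta$, whenever $\deg(f)\le2m$;
  \item with $C=c^{-1/2}k^{k/2}$, with no restriction on the degree.
\end{enumerate}
\end{thm}

If $k=o(n)$, then $k\le cn$ for all large $n$. So part~(b) is the statement of~\cite{dm} for a fixed function $f$, with a constant independent of $n$, $m$ and the code. Part~(a) is the statement with a constant that is also uniform in $f$ and $k$, on a larger range than the original argument covers. The uniform statement with no condition on the degree is false, because of the following code.

\begin{prop}\label{prop:lower}
For all $k\le n$ and $m\ge1$ there is an $n\overset{\varepsilon}{\mapsto}m$ $\operatorname{XOR}_k$-QRAC with SR, which uses only one classical bit of its message, with
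\[
  \varepsilon\ge\frac1{\sqrt3}\binom nk^{-1/2}\ge\frac1{\sqrt3}\left(\frac{k}{en}\right)^{k/2}.
\]
\end{prop}

For this code Eq.~\eqref{eq:dm} forces $C\ge3^{-1/2}\big(k/(e\eta m)\big)^{k/2}$. Take $n=k^2$ and let $k\to\infty$. This quantity is unbounded for every $\eta$ if $m=1$, and for $2\ln2<\eta<4/e$ if $k=4m$. Hence $2m$ cannot be replaced by $4m$ in part~(a), and the growth $k^{(1/2+o(1))k}$ of the constant in part~(b) is necessary.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} describes the code of Proposition~\ref{prop:lower}. The proof of Theorem~\ref{thm:main} is in Section~\ref{sec:upper} and does not depend on Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Expectations over $x\in\{-1,1\}^n$ and $S\in\mathcal S_n^k$ are uniform. We write $\chi_T(z)=\prod_{i\in T}z_i$, so that the Fourier expansion of $f$ is $f=\sum_{T\subseteq[k]}\widehat f(T)\chi_T$, and $\deg(f)$ is the largest $|T|$ with $\widehat f(T)\ne0$. The operator norm is $\|\cdot\|$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

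We need two properties of a code. First, average its success probability over $x$ and $S$, and fix a value of the shared randomness that does at least as well as the mean. Let $\rho_x$ be Bob's state once the message has arrived, let $\{M^S_1,M^S_{-1}\}$ be his measurement, and put $A_S=M^S_1-M^S_{-1}$. His expected output is $\Tr(\rho_xA_S)$, so
\begin{equation}\label{eq:bias}
  \varepsilon\le\E_{x,S}\big[f(x_S)\Tr(\rho_xA_S)\big],\qquad A_S=A_S^\dagger,\qquad\|A_S\|\le1.
\end{equation}
Second, there is an operator $\Sigma$ such that
\begin{equation}\label{eq:dom}
  \rho_x\preceq\Sigma\quad\text{for all }x,\qquad\Tr\Sigma=2^m.
\end{equation}
For an $f$-QRAC take $\Sigma=I$. For an $f$-EARAC we have $\rho_x=\sum_{y\in\{-1,1\}^m}|y\rangle\langle y|\otimes\tau_{x,y}$, where $\tau_{x,y}\succeq0$ is the unnormalized state of Bob's share when Alice sends $y$. The sum $\sum_y\tau_{x,y}$ is Bob's initial reduced state $\tau$, whatever $x$ is, so $\Sigma=I\otimes\tau$ works.

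We also use two elementary estimates. Computing the trace in an eigenbasis of $\Sigma$ gives $|\Tr(\Sigma B)|\le\|B\|\Tr\Sigma$ for any operator $B$. And $\ln\big((N-1)!\big)\le\int_1^N\ln s\,ds$ gives $N!\le eN(N/e)^N$ for $N\ge1$.

\section{Bias Lower Bounds}\label{sec:lower}

The code is the one-bit majority code of Ambainis \emph{et al.}~\cite{almo}, applied to the table of all answers that Bob might need. The same table is used in~\cite{dm} together with Popescu-Rohrlich boxes.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The parties share an independent uniform sign $r_U$ for each of the $N=\binom nk$ sets $U\subseteq[n]$ of size $k$. For every fixed $x$, the signs $z_U=r_U\chi_U(x)$ are independent and uniform. Let $Z=\sum_Uz_U$. Alice sends $b=1$ if $Z\ge0$ and $b=-1$ otherwise, and Bob guesses $br_U$ for $\chi_U(x)$. His bias is $\E[bz_U]$. By symmetry it is the same for all $U$, so it equals $\E[bZ]/N=\E|Z|/N$. Since $\E Z^2=N$ and $\E Z^4=3N^2-2N$, H\"older's inequality gives
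\[
  N^3=(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4\le3N^2(\E|Z|)^2.
\]
The bias is therefore at least $(3N)^{-1/2}$, and $N\le(en/k)^k$.
\end{proof}

\section{Bias Upper Bounds}\label{sec:upper}

We begin with the count of pairings. The estimate could also be read off from Bonami's scalar moment inequality~\cite{bonami}, but a direct proof takes only a few lines.

\begin{lem}\label{lem:pair}
Let $p\ge1$ and $1\le\ell<n$ be integers. Fill the rows of a $2p\times\ell$ array with independent uniform elements of $\mathcal S_n^\ell$. The probability $P$ that every element of $[n]$ appears an even number of times satisfies
\[
  P^{1/p}\le e\ell\left(\frac{(2p-1)\ell}{e(n-\ell)}\right)^{\ell}.
\]
\end{lem}

\begin{proof}
If the event occurs, the cells can be split into $p\ell$ pairs, each made of two cells that hold equal entries and hence lie in different rows.

Fix a pairing and reveal the entries one at a time. Given the earlier entries, each one is uniform on more than $n-\ell$ values. So all pairs hold equal entries with probability at most $(n-\ell)^{-p\ell}$.

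To count the pairings with no pair inside a row, build them one pair at a time. When $2j$ cells are unpaired, take the first row with the most unpaired cells and choose a partner for its first unpaired cell. That row holds at least $j/p$ of the unpaired cells, so there are at most $2j-j/p=j(2p-1)/p$ choices. Multiplying over $j=1,\dots,p\ell$ and taking a union bound,
\[
  P\le(p\ell)!\left(\frac{2p-1}{p(n-\ell)}\right)^{p\ell}\le ep\ell\left(\frac{(2p-1)\ell}{e(n-\ell)}\right)^{p\ell}.
\]
Finally, $ep\le e^p$ gives $ep\ell\le(e\ell)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expanding $f$ in Eq.~\eqref{eq:bias} gives
\begin{equation}\label{eq:expand}
  \varepsilon\le\sum_{T\subseteq[k]}|\widehat f(T)|\,|\beta_T|,
  \qquad\text{where}\quad\beta_T=\E_{x,S}\big[\chi_T(x_S)\Tr(\rho_xA_S)\big].
\end{equation}
Clearly $|\beta_\emptyset|\le1\le c^{-1/2}$. Fix $T$ of size $\ell\ge1$ and define the Hermitian operator $H_x=\E_S[\chi_T(x_S)A_S]$.

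\medskip\noindent\emph{Taking an even moment.}
Draw $x$ and measure the observable $H_x$ on $\rho_x$. The outcome has mean $\beta_T$. For any integer $p\ge1$, Jensen's inequality, followed by Eq.~\eqref{eq:dom} and $H_x^{2p}\succeq0$, gives
\[
  \beta_T^{2p}\le\E_x\Tr\big(\rho_xH_x^{2p}\big)\le\E_x\Tr\big(\Sigma H_x^{2p}\big)
  =\E_{S^1,\dots,S^{2p}}\left[\E_x\Big[\prod_{i=1}^{2p}\chi_T(x_{S^i})\Big]\,\Tr\big(\Sigma A_{S^1}\cdots A_{S^{2p}}\big)\right],
\]
where $S^1,\dots,S^{2p}\in\mathcal S_n^k$ are independent. The last trace has modulus at most $2^m$. The inner expectation is $1$ if every index appears an even number of times in the array $(S^i_j)_{i\in[2p],\,j\in T}$, and $0$ otherwise. The rows of this array are independent and uniform in $\mathcal S_n^\ell$. Thus $\beta_T^{2p}\le2^mP$, and Lemma~\ref{lem:pair} yields
\begin{equation}\label{eq:moment}
  \beta_T^2\le 2^{m/p}\,e\ell\left(\frac{(2p-1)\ell}{e(n-\ell)}\right)^{\ell}.
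\end{equation}

\medskip\noindent\emph{Choosing the moment.}
Let $t=(m_\ell\ln2)/\ell$, so that $t\ge(\ln2)/2>1/3$. Take $p=\lceil t\rceil$ and write $t=p(1-u)$. Then $0\le u<2/3$ if $p=1$, and $0\le u<1/p$ if $p\ge2$. In both cases $2pu^2\le1$, whence
\[
  2p-1\le2p(1-u^2)=2t(1+u)\le2te^u.
\]
Also $2^{m/p}\le e^{t\ell/p}=e^{(1-u)\ell}$. On substituting these two bounds into Eq.~\eqref{eq:moment}, the exponentials cancel and leave
\[
  \beta_T^2\le e\ell\left(\frac{(2\ln2)\,m_\ell}{n-\ell}\right)^{\ell}
  \le e\ell\,(1-c)^\ell\left(\frac{\eta\,m_\ell}{n}\right)^{\ell}
  \le\frac1c\left(\frac{\eta\,m_\ell}{n}\right)^{\ell}.
\]
The second step uses $2\ln2=(1-c)^2\eta$ and $n-\ell\ge(1-c)n$, and the third uses $ec\ell\le e^{c\ell}\le(1-c)^{-\ell}$. Inserting this into Eq.~\eqref{eq:expand} proves Eq.~\eqref{eq:main}.

If $\deg(f)\le2m$, then $m_\ell=m$ whenever $L_{1,\ell}(f)\ne0$, which gives~(a). In general $m_\ell\le km$, which gives~(b).
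\end{proof}

\begin{rem}
For $p=1$ we have exactly $P=\binom n\ell^{-1}$, so $|\beta_T|\le2^{m/2}\binom n\ell^{-1/2}$. For $m=1$, the code of Proposition~\ref{prop:lower} is therefore optimal up to a factor $\sqrt6$.
\end{rem}

\begin{rem}
The noise stability form of the bound follows as in~\cite{dm}. Let $f$ be non-constant, with $k\le cn$ and $\deg(f)\le2m$, and suppose that $q=\sqrt{\eta m/n}\le1$. Every Fourier coefficient of $f$ is an integer multiple of $2^{1-\deg(f)}$~\cite[Exercise~1.11]{odonnell}, so $|\widehat f(T)|\le2^{\deg(f)-1}\widehat f(T)^2$. Part~(a) then gives
\[
  \varepsilon\le c^{-1/2}\,2^{\deg(f)-1}\operatorname{Stab}_q[f],
  \qquad\text{where}\quad\operatorname{Stab}_q[f]=\sum_{T\subseteq[k]}q^{|T|}\widehat f(T)^2,
\]
now for $f$-EARACs as well as for $f$-QRACs with SR.
\end{rem}

\section{Conclusions}

We obtained the upper bound of Doriguello and Montanaro from one moment computation, with a constant depending only on $\eta$ when $\deg(f)\le2m$, and on $\eta$ and $k$ otherwise. That Bob's observables do not commute costs nothing, because all we ask of their product is that it has norm at most $1$. The message enters only through Eq.~\eqref{eq:dom}, in which the dimension of Bob's system plays no part. This is why the proof also bounds $f$-EARACs with $m>1$, for which the concluding section of~\cite{dm} noted that no general bound was known. We have not determined the point between $\deg(f)=2m$ and $\deg(f)=4m$ at which Eq.~\eqref{eq:dm} stops holding with a uniform constant for every $\eta>2\ln2$.

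\end{document}
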